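# Provable Knowledge Extraction from a Single Example in One-Layer Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-tuning on a few question-answer pairs can give access to facts that a language model saw only in pre-training. Xu and Chen explained this by *relation covering*: their one-layer transformer needs more fine-tuning examples as the number of phrases expressing a relation grows. We prove that this barrier can be removed. Our one-layer transformer has a trained output layer, long subject embeddings and frequency-weighted weight decay. Gradient descent on next-token prediction discovers, without labels, which phrases express the same relation. A **single** question-answer pair then unlocks its relation for the subjects *linked* to it, where linkage is defined by an explicit linear system. The result holds for every assignment of phrases to facts. When phrases are sampled at random and there are at least two relations, all subjects are linked even if no fact is paraphrased. For two relations, and for corpora divided into writing styles, no learning algorithm beats chance on the unlinked subjects. For three relations, extracting every answer that the data determine is computationally hard.

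## 1 Introduction

Large language models learn facts from declarative text and are later asked for them in other formats. A stored fact may be inaccessible in the new format [1], yet small fine-tuning sets can be remarkably effective [2]. In recent experiments, one direction in activation space restores retrieval for many facts at once [3].

Xu and Chen [4] analyzed both pre-training (PT) and question-answer fine-tuning (FT) of a one-layer transformer with a frozen output layer. They consider one relation with $R$ equivalent phrases, of which each frequent fact uses $K$. Their model has constant error with fewer than order $R/K$ FT examples, and their error bound becomes informative at order $R^2\log R/K^2$ examples. The reason is that FT must correct each phrase separately.

To decide whether this cost is inherent, a theory needs three further ingredients.

- **Learned representations.** The model should be able to learn that two phrases mean the same thing.
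- **Several relations.** If a person has a birthplace and an employer, the model must work out which is requested, although FT showed neither this person, nor these answers, nor these phrases.
- **Limits for all learners.** A failure of one architecture should be distinguished from a lack of information in the data.

We therefore ask:

1. *Which facts can one fine-tuning example unlock?*
2. *Could another learning algorithm unlock more?*

Our contributions are as follows.

- **Extraction from one example.** Gradient descent on all layers almost surely yields a model in which one example unlocks its relation for linked subjects (Theorem 1).
- **Covering moves to pre-training.** With randomly sampled phrases and at least two relations, $O(R\log R)$ pre-training subjects link the whole corpus. With one relation, $O(R\log R)$ paraphrased subjects do so (Theorem 2).
- **Optimality and hardness.** Linkage is the information-theoretic limit for two relations and for corpora divided into styles. With three relations, no efficient learner reaches that limit on all corpora unless NP = RP (Theorem 3).
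- **A percolation threshold.** In corpora divided into random styles, a phase transition separates a regime where every learner needs covering from one where a single example reaches a constant fraction of the subjects (Corollary 1).

### 1.1 Related Work

Other analyses of factual recall concern storage capacity [5, 6], the suppression of stored facts by FT [7], the effect of augmentation on attention [8], and FT for in-context recall from a constructed memory [9].

Apart from [4], the closest work is by Huang et al. [10]. They show that factorizing the output and value matrices induces a nuclear-norm bias, which produces out-of-context generalization on symmetric data with two relation tokens. The idea that factorization causes such transfer is theirs. We determine its reach when the grouping of phrases into relations is unknown and their co-occurrence pattern is arbitrary. Connectivity of the data also appears in work on matrix completion [11], in a percolation model of emergence [12], and in a study of linking facts in compositional learning [13].

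Our argument borrows the simplex geometry and rank-deficiency landscape argument of neural collapse and low-rank semidefinite programming [14, 15]. Related geometry for next-token prediction appears in [16]. Our regularizer is the factorized weighted trace norm [17]. The learned representation is a vector coloring in the sense of [18], and linear certificates for the uniqueness of such colorings are studied in [19].

### 1.2 Notation

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $e_y$ for a one-hot vector, and $H$ and $\mathrm{KL}$ for entropy and relative entropy. The number of relations $M\ge1$, the maximum multiplicity $K$ and the weight decay $\lambda\in(0,1/10]$ are fixed. The constants $C,C_0$ and those in $O(\cdot)$ depend only on these three numbers. For vectors, $O(\cdot)$ bounds the norm.

## 2 One-Layer Transformer Architecture

**Self-Attention.** As in [4], an input $X$ with columns in $\mathbb R^d$ and last column $x$ gives
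$$x_a=X\,\mathrm{softmax}\big(X^\top Zx/\sqrt d\big)+x .$$

**Normalization.** For a fixed gain $\kappa$, set $\hat x=\kappa x_a/\|x_a\|$.

**Multi-Layer Perceptron.** The hidden state $h(X)$ is obtained by applying activations to $W\hat x\in\mathbb R^{m+m'}$. The first $m$ units are linear and serve as a skip path. The other $m'\ge0$ units use the smoothed ReLU $\sigma(t)=b^{-1}\log(1+e^{bt})$.

**Output Layer.** The next-token distribution is $\pi(X)=\mathrm{softmax}(Uh(X))$.

All of $\theta=(U,W,Z)$ is trained. We write $u_y$ for the row of $U$ belonging to output token $y$, and $w_x=Wx/\|x\|$ for an input token $x$.

## 3 Data

**Pre-Training Sentences.** There are $N$ subjects $s_j$ and $M$ relations. Fact $(j,i)$ has its own answer token $a_{j,i}$ and a set $B_{j,i}$ of phrases, with $|B_{j,i}|=K_j\in[K]$. Each phrase belongs to one relation. The sets are otherwise arbitrary. The corpus is
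$$\mathcal T=\{(s_j,r,a_{j,i}):j\in[N],\ i\in[M],\ r\in B_{j,i}\},\qquad n=|\mathcal T|\ge2 .$$
This extends the three-token data of [4, Appendix A]. **The learner is not told which relation a phrase or an answer belongs to.**

Let $A_j=\{a_{j,i}:i\in[M]\}$ and $B_j=\bigcup_iB_{j,i}$. We call $A_j\cup B_j$ the *own tokens* of subject $j$. Its frequency is $\mu_j=MK_j/n$. The output vocabulary consists of the at most $2n$ phrases and answers that occur.

**Questions.** Each relation has a prompt token $p_i$ that is absent from PT. The correct response to $[s_j\ p_i]$ is $a_{j,i}$.

**Embeddings.** Input tokens are orthogonal. Phrases and prompts have norm $1$, and subjects have norm $3\kappa$.

## 4 Problem Setting

**Loss Function.** With $(s,r,a)$ uniform in $\mathcal T$, the objective is
$$
\begin{aligned}
\Phi(\theta)={}&\mathbb E\big[-\log\pi_r([s])-\log\pi_a([s\ r])\big]\\
&+\frac\lambda2\,\mathbb E\big[\|w_s\|^2+\|w_r\|^2+\|u_r\|^2+\|u_a\|^2\big]+\frac\lambda2\|Z\|_F^2+\nu P(U).
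\end{aligned}
$$
Thus each sentence decays the vectors of its tokens. The last term, with $\nu\in\{0,1\}$, is an optional soft cap on row norms:
$$P(U)=\sum_y\Big(\frac{\|u_y\|^2}{4\Lambda}\Big)^{Q},\qquad \Lambda=\log\frac{4M}\lambda,\quad Q=\lceil\log_2(n\kappa)\rceil .$$

**Pre-Training Algorithm.** We run gradient descent (GD) on $\Phi$ with a constant step $\eta$. The variables are $U$, $Z$, and the vectors $w_x$ of subjects and phrases. The prompt vectors $w_{p_i}$ are zero.

**Fine-Tuning Algorithm.** FT receives the pre-trained model and one example $([s_j\ p_i],a_{j,i})$. It changes only $w_{p_i}$, so it is a rank-one update of $W$. We analyze two rules.

- *Gradient rule*, for $m'=0$: take one gradient step of size $1$ on $-\log\pi_{a_{j,i}}([s_j\ p_i])$.
- *Selection rule*, for any $m'$: set $w_{p_i}=w_r$, where the phrase $r$ maximizes $\pi_r([s_j])\,\pi_{a_{j,i}}([s_j\ r])$.

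Different prompts do not interact, so $M$ examples handle all relations.

**Initialization.** The PT variables are drawn uniformly from the ball of radius $1/\kappa$ about the origin.

## 5 Conditions for Generalization from One Example

**Definition 1.** A table $\varphi:[N]\times[M]\to\mathbb R$ with row means $\bar\varphi(j)$ is *consistent* if
$$\varphi(j,i)=\varphi(k,i)\ \text{ and }\ \bar\varphi(j)=\bar\varphi(k)\qquad\text{whenever }B_{j,i}\cap B_{k,i}\ne\emptyset .$$
Subjects $j,k$ are *linked* if $\varphi(j,\cdot)=\varphi(k,\cdot)$ for every consistent table. They are *connected* if they are joined by a chain of subjects in which neighbors share a phrase.

Linkage is an equivalence relation that can be computed by Gaussian elimination. A *random linked pair* $(j,k)$ is obtained by drawing $j\sim\mu$, and then drawing $k\sim\mu$ conditioned on being linked to $j$. Define
$$
\mathcal E(\varphi)=\min_{f,g}\ \mathbb E_{(s_j,r,a_{j,i})\in\mathcal T}\big[(\varphi(j,i)-f(r))^2+(\bar\varphi(j)-g(r))^2\big],
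$$
$$
\mathcal V(\varphi)=\mathbb E\big[(\varphi(j,i)-\varphi(k,i))^2\big].
$$
Here $f,g$ range over real functions on phrases, and $\mathcal V$ averages over a random linked pair and a uniform $i$. Both are positive semidefinite quadratic forms. The kernel of $\mathcal E$ is the set of consistent tables, on which $\mathcal V$ vanishes. Hence there is a least $\Gamma\in[1,\infty)$ with $\mathcal V\le\Gamma\mathcal E$. It plays the role of an inverse spectral gap.

**Condition 1.** For a sufficiently large $C_0$:

1. The scale satisfies $\kappa\ge C_0\log n$.
2. The dimension $d$ is at least $C_0\kappa^4\log n$ and at least the number of input tokens.
3. The MLP satisfies $m>4n$ and $b\ge\kappa\sqrt{nm'}$.
4. Either $\nu=1$, or $\nu=0$ and $\kappa\ge n\log(n\kappa)$.

The first item is the substantive one: it makes storage on a subject cheap compared with storage on a phrase. The second keeps attention close to uniform. The third rules out poor stationary points, and the fourth bounds the output rows.

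Put $\delta=\log(n\kappa)/\kappa$ and $\Phi_0=2\log(2n)+1$. Call $\theta$ *converged* if
$$\Phi(\theta)\le\Phi_0,\qquad\|\nabla\Phi(\theta)\|\le\frac1{n\kappa},\qquad\nabla^2\Phi(\theta)\succeq-\frac1{n\kappa}I. \tag{1}$$

**Theorem 1.** *Fix any corpus and assume Condition 1. For every sufficiently small $\eta$, almost surely all but finitely many GD iterates are converged. Every converged $\theta$ has the following properties.*

1. ***Facts are stored but not yet accessible.*** *Outside a set of subjects of $\mu$-measure at most $C\delta$, for all $i$ and $r\in B_{j,i}$,*
$$\pi_{a_{j,i}}([s_j\ r])\ge1-2\lambda,\qquad\pi_{a_{j,i}}([s_j\ p_i])\le\lambda .$$
2. ***One example extracts them.*** *With probability at least $1-C\Gamma\delta$ over a random linked pair $(j,k)$, the following holds for every $i$. After FT by either rule on the single example $([s_j\ p_i],a_{j,i})$,*
$$\pi_{a_{k,i}}([s_k\ p_i])\ge1-2\lambda .$$
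*If $C\Gamma\delta<n^{-2}$, this holds for every linked pair.*

**Remark 1.** The two properties hold for any optimizer that reaches the inverse-polynomial tolerances in (1). We do not prove a rate for plain GD.

We next sample phrases as Xu and Chen do, independently for each relation.

**Theorem 2.** *Let each relation have $R$ phrases, and let the $B_{j,i}$ be independent uniform $K_j$-subsets of them. Let $N_f$ count the subjects with $K_j\ge2$. For $\rho\in(0,1)$, put $N_*=10MR\log(4MR/\rho)$. With probability at least $1-\rho$:*

1. *If $M\ge2$ and $N\ge N_*$, all subjects are linked and $\Gamma\le C$.*
2. *If $M=1$ and $N_f\ge N_*$, all subjects are linked and $\Gamma\le CN/N_f$.*

In the first case, and in the second when $N/N_f$ is bounded, taking $\nu=1$ and $\kappa=O(\log n)$ gives 99% expected accuracy from one random example, for every $R$. A polynomial $\kappa$ gives zero error from any example. The first case allows $K=1$, where every fact is stated exactly once.

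For the converse, call a corpus *aligned* if its phrases can be indexed as $r_{\ell,i}$ with $B_{j,i}=\{r_{\ell,i}:\ell\in L_j\}$. One may think of $\ell$ as a style or language, and of $L_j$ as the styles in which subject $j$ is described.

**Theorem 3.** *Consider learners that see the entire corpus and the FT examples.*

1. *Suppose that $k$ is connected to no FT subject. Permute the relation labels on its connected component uniformly at random, which leaves the learner's data unchanged. Then every learner answers $[s_k\ p_i]$ correctly with probability at most $1/M$.*
2. *If $M\le2$ or the corpus is aligned, subjects are linked exactly when they are connected, and $\Gamma\le36N^2n$.*
3. *Let $M=3$ and $K=1$. Unless NP = RP, no randomized polynomial-time learner has the following guarantee: whenever the corpus and the three question-answer pairs of one subject determine all answers, it finds them all with probability at least $2/3$.*

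Thus for $M=2$, and for aligned corpora with any $M\ge2$, the transformer with polynomial $\kappa$ is optimal. From one example it extracts the requested fact for every subject on which any learner can guarantee better than chance.

**Corollary 1.** *Take an aligned corpus with $M\ge2$ and $L\to\infty$ styles. Independently, describe $\lfloor cL/2\rfloor$ subjects in two distinct uniform styles and $N_r$ subjects in one uniform style, where $c\ge0$ is fixed and $N_r/L\to\infty$. Let $\zeta$ be the largest root of $\zeta=1-e^{-c\zeta}$. With probability tending to one:*

1. *The largest linked class contains a fraction $\zeta+o(1)$ of the subjects. For a suitable polynomial $\kappa$, any example from this class unlocks its relation on the whole class.*
2. *With $o(L)$ FT subjects, every learner has accuracy at most $\zeta+(1-\zeta)/M+o(1)$, averaged over independent relabelings of the components.*

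For $c\le1$ we have $\zeta=0$, so every learner needs a number of FT subjects proportional to $L$ to gain a constant advantage over chance. For $c>1$, one example reaches a constant fraction of the subjects, although the paraphrased subjects form a vanishing fraction.

## 6 Mechanics of Phrase Collapse and Extraction

This section outlines the proof of Theorem 1. Full proofs are in the appendices.

**Pre-Training.** Let $\bar u_j^A$ and $\bar u_j^B$ be the means of the rows of $U$ over $A_j$ and $B_j$. Define
$$z_j=\frac{\bar u_j^A-\bar u_j^B}{\sqrt2},\qquad t_{j,i}=u_{a_{j,i}}-\bar u_j^A,\qquad\varphi_{j,i}=z_j+t_{j,i}.$$
The vector $z_j$ separates answers from phrases, and $t_{j,i}$ selects a relation. The mean of $\varphi_{j,i}$ over $i$ is $z_j$. With $\beta=\lambda/\sqrt2$, define the reference distributions
$$
\begin{aligned}
q_j&=(1-\beta)\,\mathrm{Unif}(B_j)+\beta\,\mathrm{Unif}(A_j),\\
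q_{j,i}&=(1-\lambda)e_{a_{j,i}}+(\lambda-\beta)\,\mathrm{Unif}(A_j)+\beta\,\mathrm{Unif}(B_j).
\end{aligned}
$$
Let $\mathbb E_r$ average over $r\in B_j$, with $i$ denoting the relation of $r$. Put $\Delta_{j,r}=h([s_j\ r])-h([s_j])$ and
$$\mathcal K_j=\mathrm{KL}\big(q_j\|\pi([s_j])\big)+\mathbb E_r\,\mathrm{KL}\big(q_{j,i}\|\pi([s_j\ r])\big).$$
The *defect* of subject $j$ is
$$\mathcal D_j=\mathcal K_j+\|w_{s_j}\|^2+\|\bar u_j^A+\bar u_j^B\|^2+\mathbb E_r\big[\|u_r-\bar u_j^B\|^2+\|\Delta_{j,r}-\varphi_{j,i}\|^2+\|w_r-\varphi_{j,i}\|^2\big].$$

**Proposition 1 (Collapse).** *Every converged $\theta$ satisfies $\mathbb E_{j\sim\mu}\mathcal D_j=O(\delta)$ and $\max_y\|u_y\|=O(1)$.*

The key step is an exact identity that writes the objective in terms of relative entropies and squares. The reference distributions are chosen so that the subject's hidden state cancels between the two prediction positions.

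A small defect gives $w_r\approx\varphi_{j,i}$ and $-\sqrt2u_r\approx z_j$. The left sides do not depend on $j$, so each coordinate of $(\varphi_{j,i})$ is a nearly consistent table.

**Proposition 2 (Propagation).** *For converged $\theta$ and a random linked pair, $\mathbb E\sum_i\|\varphi_{j,i}-\varphi_{k,i}\|^2=O(\Gamma\delta)$.*

Geometrically, the vectors $t_{j,1},\dots,t_{j,M}$ nearly form a regular simplex. For $M\ge2$, the map $r\mapsto w_r+\sqrt2u_r$ is therefore an approximate vector coloring of the phrases. Phrases leading to the same answer receive the same vertex, and phrases leading to different answers of one subject receive different vertices. This second constraint is why paraphrases can be unnecessary.

**Fine-Tuning.** One example reveals the vector shared by its class.

**Proposition 3 (Fine-tuning update).** *There is a constant $\varepsilon_0>0$ such that, if $\theta$ is converged, $1/\kappa\le\varepsilon\le\varepsilon_0$ and $\mathcal D_j\le\varepsilon^2$, then FT on $([s_j\ p_i],a_{j,i})$ returns*
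$$w_{p_i}=\varphi_{j,i}+c_*z_j+O(\varepsilon).$$
*Here $c_*=0$ for the selection rule and $c_*=\sqrt2-1-\lambda>0$ for the gradient rule.*

For a linked subject $k$, this prompt acts like one of $k$'s own phrases. The additional multiple of $z_j\approx z_k$ favors answers over phrases.

## 7 Conclusions

Relation covering is not an inherent cost of knowledge extraction. Next-token prediction can identify equivalent phrases, after which fine-tuning only has to name the relation. For two relations and for aligned corpora, the remaining failures are forced by the data.

Our results do not contradict [4], whose model differs from ours. Besides training the output layer, we use normalization, a linear skip path, long subject embeddings and frequency-weighted decay. We also omit the context token, so attention stays near uniform and plays no selective role. The gradient rule is proved only for linear hidden units, and we report no experiments. Whether the same law holds with equal embedding norms, uniform weight decay or several layers remains open.

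## A Preliminaries

Condition 1 gives $\kappa\ge10$, $1/\kappa\le\delta\le1$ and $\Phi_0/\kappa=O(\delta)$. Every token vector trained in PT has weight at least $1/n$ in the regularizer. Hence $\Phi\le\Phi_0$ implies
$$\|Z\|_F^2+\mathbb E\big[\|w_s\|^2+\|w_r\|^2\big]\le\frac{2\Phi_0}\lambda,\qquad\|U\|_F^2+\|W\|_F^2\le\frac{2n\Phi_0}\lambda. \tag{2}$$

**Lemma 1.** *Suppose $\|Z\|_F^2\le2\Phi_0/\lambda$. The pre-activation at $[s_j]$ is $\kappa w_{s_j}$. For a phrase or prompt $x$, the pre-activation at $[s_j\ x]$ is*
$$(\kappa+c)w_{s_j}+(1+c')w_x,\qquad|c|,|c'|\le1/\kappa,$$
*where $c,c'$ do not depend on $U$ or $W$.*

*Proof.* At $[s_j]$ we have $x_a=2s_j$, which gives the first claim.

At $[s_j\ x]$, the attention on $s_j$ is $\alpha=1/(1+e^v)$, where $v=(x-s_j)^\top Zx/\sqrt d$. Condition 1 gives $|v|\le4\kappa\|Z\|_F/\sqrt d\le1/\kappa$. Since $x_a=\alpha s_j+(2-\alpha)x$,
$$\hat x=\frac{\kappa s_j/\|s_j\|+\tau x}{\sqrt{1+\tau^2/\kappa^2}},\qquad\tau=\frac{2-\alpha}{3\alpha}=\frac{1+2e^v}3 .$$
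Finally, $|\tau-1|\le0.75/\kappa$ and $(1+\tau^2/\kappa^2)^{-1/2}\in[1-0.6/\kappa^2,1]$. ∎

Define the constants
$$\gamma=\log\Big(1+\frac{M(1-\lambda)}{\lambda-\beta}\Big),\qquad\omega=\frac1{\sqrt2}\Big(\frac\gamma M+\log\frac{(\lambda-\beta)(1-\beta)}{\beta^2}\Big).$$
They satisfy $0<\gamma\le\Lambda$ and $0<\omega\le\sqrt2\Lambda$. Direct substitution shows that, up to an additive constant independent of $y$,
$$\log\frac{q_{j,i}(y)}{q_j(y)}=\begin{cases}\omega/\sqrt2+\gamma(\mathbf 1[i=i']-1/M),&y=a_{j,i'},\\-\omega/\sqrt2,&y\in B_j.\end{cases}\tag{3}$$
Also, because $\lambda=\sqrt2\beta$,
$$\mathbb E_r\,U^\top(q_j-e_r)=\lambda z_j,\qquad U^\top(e_{a_{j,i}}-q_{j,i})=\lambda\varphi_{j,i}. \tag{4}$$
Both reference distributions are bounded below by a positive constant on the own tokens of $j$.

## B Proofs for the pre-training phase

Write $\Psi=\Phi-\frac\lambda2\|Z\|_F^2$ and $H_*=\mathbb E_{j\sim\mu}[H(q_j)+\mathbb E_rH(q_{j,i})]$.

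### B.1 An identity for the objective

**Lemma 2.** *For every $\theta$, we have $\Psi=H_*+\nu P(U)+\mathbb E_{j\sim\mu}[\mathcal K_j+\frac\lambda2\mathcal S_j]$, where*
$$\mathcal S_j=\|w_{s_j}\|^2+\tfrac12\|\bar u_j^A+\bar u_j^B\|^2+\mathbb E_r\big[\|u_r-\bar u_j^B\|^2+\|\Delta_{j,r}-\varphi_{j,i}\|^2+\|w_r\|^2-\|\Delta_{j,r}\|^2\big].$$

*Proof.* For $\pi=\mathrm{softmax}(Uh)$ and any distribution $q$,
$$-\log\pi_y=H(q)+\mathrm{KL}(q\|\pi)+\langle U^\top(q-e_y),h\rangle .$$
Use $q_j$ at $[s_j]$ and $q_{j,i}$ at $[s_j\ r]$. By (4) and $\mathbb E_r\varphi_{j,i}=z_j$, the inner products for subject $j$ sum to
$$\lambda\langle z_j,h([s_j])\rangle-\lambda\mathbb E_r\langle\varphi_{j,i},h([s_j\ r])\rangle=-\lambda\mathbb E_r\langle\varphi_{j,i},\Delta_{j,r}\rangle .$$
Splitting the rows into means and deviations, and using the parallelogram law, gives
$$\mathbb E_r\big[\|u_r\|^2+\|u_{a_{j,i}}\|^2\big]=\mathbb E_r\|u_r-\bar u_j^B\|^2+\tfrac12\|\bar u_j^A+\bar u_j^B\|^2+\mathbb E_r\|\varphi_{j,i}\|^2 .$$
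Add the regularizer and use $\|\varphi\|^2-2\langle\varphi,\Delta\rangle=\|\Delta-\varphi\|^2-\|\Delta\|^2$. ∎

**Lemma 3.** *If $\Phi\le\Phi_0$, then $\Psi\ge H_*+\frac\lambda8\mathbb E_{j\sim\mu}\mathcal D_j-O(\delta)$.*

*Proof.* Fix $j,r$ and drop the indices. By Lemma 1, the pre-activations at $[s\ r]$ and $[s]$ differ by $D=w_r+e$, where $\|e\|\le(\|w_s\|+\|w_r\|)/\kappa$.

Every activation is nondecreasing and 1-Lipschitz. Each coordinate of $\Delta$ therefore lies between $0$ and the corresponding coordinate of $D$, so $\|D-\Delta\|^2\le\|D\|^2-\|\Delta\|^2$. Moreover,
$$\|w_r-\varphi\|^2\le3\big(\|e\|^2+\|D-\Delta\|^2+\|\Delta-\varphi\|^2\big).$$
Together these give
$$\|\Delta-\varphi\|^2+\|w_r-\varphi\|^2\le4\big(\|\Delta-\varphi\|^2+\|w_r\|^2-\|\Delta\|^2\big)+O\Big(\frac{\|w_s\|^2+\|w_r\|^2}\kappa\Big).$$
By (2), the last term has mean $O(\delta)$. Apply Lemma 2. ∎

### B.2 A nearly optimal construction

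**Lemma 4.** *For every $Z$ with $\|Z\|_F^2\le2\Phi_0/\lambda$, there are $U^\circ,W^\circ$ supported on the linear units, with all token vectors of norm $O(1)$, such that $\Psi(U^\circ,W^\circ,Z)\le H_*+O(\delta)$.*

*Proof.* Choose $t_1,\dots,t_M$ with $\langle t_i,t_{i'}\rangle=\gamma(\mathbf 1[i=i']-1/M)$. These sum to zero. Choose $z$ orthogonal to them with $\|z\|^2=\omega$. In the orthogonal complement, choose orthonormal vectors $\xi_j$ and $\xi_r$, one for each subject and phrase. This uses at most $3n$ dimensions. With $T=\log(n\kappa)$, set
$$u_{a_{j,i}}=\frac z{\sqrt2}+t_i+\sqrt\delta\,\xi_j,\qquad u_r=-\frac z{\sqrt2}+\sqrt\delta\,\xi_r,\qquad w_r=z+t_i,$$
where $i$ is the relation of $r$ in the last formula, and
$$w_{s_j}=\frac1{\kappa\sqrt\delta}\Big[\Big(T+\log\frac{\beta K_j}{1-\beta}\Big)\xi_j+T\sum_{r\in B_j}\xi_r\Big].$$

Then $\|w_{s_j}\|^2=O(T^2/(\kappa^2\delta))=O(\delta)$ and $\varphi_{j,i}=z+t_i+O(\sqrt\delta)$. Lemma 1 gives $\Delta_{j,r}=w_r+O(1/\kappa)$. Consequently $\mathcal S_j\le O(\delta)$.

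At $[s_j]$, own phrases have logit $T$, own answers have logit $T+\log(\beta K_j/(1-\beta))$, and all other tokens have logit $0$. Conditioned on own tokens, the prediction is exactly $q_j$. The other tokens have total probability at most $2ne^{-T}=2/\kappa$.

At $[s_j\ r]$, each logit changes by $\langle u_y,w_r\rangle+O(1/\kappa)$. The inner product equals the right side of (3) on own tokens and is $O(1)$ elsewhere. Thus each own token has probability $q_{j,i}(y)(1+O(1/\kappa))$, and $\mathcal K_j=O(1/\kappa)$.

Finally, $\|u_y\|^2\le\omega/2+\gamma+1\le2\Lambda$, so $P(U^\circ)\le2n\,2^{-Q}\le2/\kappa$. Lemma 2 completes the proof. ∎

### B.3 Converged parameters are nearly optimal

**Lemma 5.** *Every converged $\theta$ satisfies $\Psi(\theta)\le H_*+O(\delta)$.*

*Proof.* Fix $Z$. Split each of the at most $4n$ vectors $u_y,w_x$ into its parts on the linear and nonlinear units. Let $J=(G,f,\varrho)$ consist of:

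- the Gram matrix $G$ of the linear parts;
- the contributions $f$ of the nonlinear units to the logits at all training prefixes;
- the squared norms $\varrho$ of the nonlinear parts.

All logits and squared norms are linear in $J$. Hence $\Psi=F(J)$ for a smooth function $F$ that is convex on $\{G\succeq0,\varrho\ge0\}$. Since the loss averages a sum of two cross-entropies, $\|\nabla_fF\|_1\le4$.

First multiply $U$ and $W$ by $1+s$ and differentiate at $s=0$. The derivative of $J$ is $2J+(0,\tilde f,0)$, where $\tilde f$ accounts for the non-homogeneity of $\sigma$. Because $|\sigma(t)-t\sigma'(t)|\le1/b$, (2) and Condition 1 give
$$\|\tilde f\|_\infty\le\|U\|_F\sqrt{m'}/b=O(\delta).$$
By (1) and (2), the derivative of $\Phi$ along this path is also $O(\delta)$. Therefore $\langle\nabla F(J),J\rangle=O(\delta)$.

Next, since $m>4n$, some unit vector $\xi\in\mathbb R^m$ is orthogonal to all the linear parts. For any unit vector $v$, add $sv_l\xi$ to the $l$-th linear part. This changes $G$ to $G+s^2vv^\top$ and leaves $f,\varrho$ fixed. The Hessian bound in (1) gives $2v^\top\nabla_GF(J)v\ge-1/(n\kappa)$.

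The construction of Lemma 4 has $J^\circ=(G^\circ,0,0)$ with $G^\circ\succeq0$ and $\operatorname{tr}G^\circ=O(n)$. Hence $\langle\nabla F(J),J^\circ\rangle\ge-O(1/\kappa)$. By convexity,
$$F(J)\le F(J^\circ)+\langle\nabla F(J),J-J^\circ\rangle\le H_*+O(\delta).\qquad∎$$

### B.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Lemmas 3 and 5 give $\mathbb E\mathcal D_j=O(\delta)$. It remains to bound the rows.

If $\nu=1$, then $P(U)\le\Phi_0\le2^Q$, so $\|u_y\|^2\le8\Lambda$.

If $\nu=0$, then $\delta\le1/n\le\mu_j$, so $\mathcal D_j=O(1)$ for every $j$. The bound on $\mathcal K_j$ forces every own token to have probability bounded below by a constant at $[s_j]$ and at each $[s_j\ r]$, $r\in B_j$. For some $c_{j,r}$ independent of $y$,
$$\langle u_y,\Delta_{j,r}\rangle=\log\frac{\pi_y([s_j\ r])}{\pi_y([s_j])}+c_{j,r}. \tag{5}$$
By (4), $\varphi_{j,i}$ is a combination of own rows with bounded coefficients summing to zero. Thus $\langle\varphi_{j,i},\Delta_{j,r}\rangle=O(1)$.

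For $r\in B_{j,i}$ we also have $\Delta_{j,r}=\varphi_{j,i}+O(1)$, so $\|\varphi_{j,i}\|^2\le O(1)+O(\|\varphi_{j,i}\|)$. Hence $\varphi_{j,i}$, $z_j$ and $t_{j,i}$ are bounded. So are $\bar u_j^A+\bar u_j^B$ and $u_r-\bar u_j^B$, because $\mathcal D_j=O(1)$. This bounds all own rows, and every row belongs to some subject. ∎

*Proof of Proposition 2.* Apply $\mathcal V\le\Gamma\mathcal E$ to each coordinate of $(\varphi_{j,i})$. As candidates for $f(r)$ and $g(r)$, use the corresponding coordinates of $w_r$ and $-\sqrt2u_r$. The row mean is $z_j$, and
$$z_j+\sqrt2u_r=\frac{\bar u_j^A+\bar u_j^B}{\sqrt2}+\sqrt2(u_r-\bar u_j^B).$$
The sum of $\mathcal E$ over coordinates is therefore $O(\mathbb E\mathcal D_j)=O(\delta)$. ∎

### B.5 Convergence of gradient descent

We use two known facts. Let $F$ be a $C^2$ function with $L$-Lipschitz gradient, and run GD with $\eta<1/L$.

- If the iterates stay in a compact set, on a neighborhood of which $F$ is real analytic, they converge to a critical point [20].
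- The starting points from which they converge to a critical point with a negative Hessian eigenvalue form a null set [21].

**Lemma 6.** *For sufficiently small $\eta$, almost surely all but finitely many iterates satisfy (1).*

*Proof.* At initialization $\|h\|\le2$, so every logit has magnitude at most $2/\kappa$. Thus $\Phi\le2\log(2n)+8/\kappa+2/\kappa^2\le\Phi_0$.

The function $\Phi$ is coercive, and it is analytic because $x_a$ never vanishes. Let $\chi$ be smooth and nondecreasing, equal to the identity up to $\Phi_0+1$, and eventually constant. Then $\chi\circ\Phi$ is constant outside a compact set, so its gradient is $L$-Lipschitz for some $L$.

For $\eta<1/L$, GD on $\chi\circ\Phi$ never increases that function. It therefore stays in $\{\Phi\le\Phi_0\}$, where it coincides with GD on $\Phi$. By the two facts, it almost surely converges to a critical point with positive semidefinite Hessian. Continuity gives (1) for all late iterates. ∎

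## C Proofs for the fine-tuning phase

Fix a converged $\theta$. The rows of $U$ are bounded and the activations are 1-Lipschitz. A change of $O(\varepsilon)$ in the pre-activation therefore changes each logit by $O(\varepsilon)$, and each probability by a factor $1+O(\varepsilon)$. We use this repeatedly.

**Lemma 7.** *Let $\mathcal D_j\le\varepsilon^2$, where $\varepsilon\ge1/\kappa$ is sufficiently small. For all $i,i'$ and $r\in B_{j,i}$:*

1. *Up to $O(\varepsilon)$ in $\ell_1$, $\pi([s_j])=q_j$ and $\pi([s_j\ r])=q_{j,i}$. Before FT, also $\pi([s_j\ p_i])=q_j$ to this accuracy.*
2. *$u_r=-z_j/\sqrt2+O(\varepsilon)$ and $u_{a_{j,i}}=z_j/\sqrt2+t_{j,i}+O(\varepsilon)$.*
3. *$\|z_j\|^2=\omega+O(\varepsilon)$, $\langle t_{j,i},z_j\rangle=O(\varepsilon)$, and $\langle t_{j,i},t_{j,i'}\rangle=\gamma(\mathbf 1[i=i']-1/M)+O(\varepsilon)$.*

*Proof.* Each $r$ has weight at least $1/(MK)$ in $\mathbb E_r$. Statement 1 follows from Pinsker's inequality and, for the prompt, from Lemma 1 with $w_{p_i}=0$. Statement 2 follows from the definition of $\mathcal D_j$.

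Insert Statement 1 into (5), use (3), and substitute $\Delta_{j,r}=z_j+t_{j,i}+O(\varepsilon)$. This gives
$$\langle t_{j,i'},z_j+t_{j,i}\rangle=\gamma(\mathbf 1[i=i']-1/M)+O(\varepsilon),\qquad\langle z_j,z_j+t_{j,i}\rangle=\omega+O(\varepsilon).$$
Averaging over $i$ gives the first two claims of Statement 3. Subtraction gives the third. ∎

*Proof of Proposition 3.* By Lemma 7, the score of a phrase under the selection rule is:

- at least $(1-\beta)(1-\lambda)/(MK_j)-O(\varepsilon)$ on $B_{j,i}$;
- at most $\lambda/(MK_j)+O(\varepsilon)$ on $B_j\setminus B_{j,i}$;
- $O(\varepsilon)$ outside $B_j$.

For small $\varepsilon$, the maximizer lies in $B_{j,i}$, and then $w_r=\varphi_{j,i}+O(\varepsilon)$.

For the gradient rule, Lemmas 1 and 7 give
$$
\begin{aligned}
w_{p_i}&=(1+c')\,U^\top\big(e_{a_{j,i}}-\pi([s_j\ p_i])\big)\\
&=u_{a_{j,i}}-\beta\bar u_j^A-(1-\beta)\bar u_j^B+O(\varepsilon)
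=t_{j,i}+(\sqrt2-\lambda)z_j+O(\varepsilon).\qquad∎
\end{aligned}
$$

*Proof of Theorem 1.* Lemma 6 proves the claim about GD. Fix a sufficiently small constant $\varepsilon$, and take $C_0$ large enough that $1/\kappa\le\varepsilon$.

By Proposition 1 and Markov's inequality, $\mathcal D_j\le\varepsilon^2$ outside a set of measure $O(\delta)$. For such $j$, Lemma 7 gives Statement 1, because $q_{j,i}(a_{j,i})\ge1-\lambda$ and $q_j(a_{j,i})\le\lambda/\sqrt2$.

By Propositions 1 and 2 and Markov's inequality, with probability $1-O(\Gamma\delta)$ a random linked pair satisfies
$$\mathcal D_j,\mathcal D_k\le\varepsilon^2,\qquad\max_i\|\varphi_{j,i}-\varphi_{k,i}\|\le\varepsilon .$$
Take such a pair and any $r\in B_{k,i}$. Proposition 3 gives $w_{p_i}=w_r+c_*z_k+O(\varepsilon)$.

Either $c_*=0$ or all units are linear. In both cases, Lemma 1 shows that the logit of $y$ at $[s_k\ p_i]$ equals its logit at $[s_k\ r]$ plus $c_*\langle u_y,z_k\rangle+O(\varepsilon)$. By Lemma 7, this inner product is $\omega/\sqrt2+O(\varepsilon)$ on $A_k$ and $-\omega/\sqrt2+O(\varepsilon)$ on $B_k$. It is $O(1)$ on the remaining tokens, which have total probability $O(\varepsilon)$ at $[s_k\ r]$. Since $c_*\omega\ge0$,
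$$\pi_{a_{k,i}}([s_k\ p_i])\ge q_{k,i}(a_{k,i})-O(\varepsilon)\ge1-2\lambda .$$

Finally, each linked pair has probability at least $\mu_j\mu_k\ge n^{-2}$. If the failure probability is smaller than this, no pair fails. ∎

## D Proofs for random corpora

We use the matrix Chernoff bound [22, Theorem 1.1] in the following form. Suppose independent positive semidefinite $D\times D$ matrices have norm at most $L$ and expectations summing to $I$. Then their sum has spectrum in $[1/2,3/2]$, except with probability at most $2De^{-1/(10L)}$.

**Lemma 8.** *Let $\mathcal F$ be a $D$-dimensional space of real functions on a finite set, invariant under a transitive permutation group. Let $x_1,\dots,x_T$ be independent and uniform. With probability at least $1-2De^{-T/(10D)}$,*
$$\tfrac12\mathbb EF^2\le\frac1T\sum_{l=1}^TF(x_l)^2\le\tfrac32\mathbb EF^2\qquad\text{for all }F\in\mathcal F .$$

*Proof.* Let $\psi(x)\in\mathbb R^D$ list the values of an orthonormal basis of $\mathcal F$. The quantity $\|\psi(x)\|^2$ does not depend on the choice of basis, so it is invariant under the group. It is therefore constant and equal to its mean $D$. Apply the Chernoff bound to $\psi(x_l)\psi(x_l)^\top/T$. ∎

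*Proof of Theorem 2.* Write $\langle\cdot\rangle$ for the uniform average over subjects. It suffices to find, for every table $\varphi$, constants $c_i$ with
$$\big\langle(\varphi(j,i)-c_i)^2\big\rangle\le\Gamma'\mathcal E(\varphi)\quad\text{for all }i, \tag{6}$$
where $\Gamma'=O(1)$ in the first case and $\Gamma'=O(N/N_f)$ in the second. Indeed, (6) makes every consistent table constant in $j$, and it gives $\Gamma=O(\Gamma')$ because $\mu_j\le K/N$. Let $f,g$ attain $\mathcal E=\mathcal E(\varphi)$, extended by zero to unused phrases.

**The case $M\ge2$.** Independently of $\varphi$, pick a uniform $r_{j,i}\in B_{j,i}$. The tuples $(r_{j,1},\dots,r_{j,M})$ are independent and uniform. Apply Lemma 8 to the functions $\sum_iF_i(r_i)$, which form a space of dimension at most $MR$. It fails with probability at most $\rho$.

Since $n\le NMK$, for each $i$ we have
$$\big\langle(\varphi(j,i)-f(r_{j,i}))^2+(\bar\varphi(j)-g(r_{j,i}))^2\big\rangle\le MK\mathcal E. \tag{7}$$
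Thus the function $\frac1M\sum_{i'}f(r_{i'})-g(r_i)$ has empirical second moment $O(\mathcal E)$. By Lemma 8, its population second moment is also $O(\mathcal E)$. By independence, that moment is at least $M^{-2}\operatorname{Var}f(r_{i'})$ for every $i'\ne i$.

As $M\ge2$, all $M$ variances are $O(\mathcal E)$. Put $c_i=\mathbb Ef(r_i)$. The upper bound of Lemma 8 for $f(r_i)-c_i$, together with (7), gives (6).

**The case $M=1$.** For each subject with $K_j\ge2$, pick a uniform ordered pair of distinct phrases from $B_{j,1}$. Apply Lemma 8 to these $N_f$ pairs and the functions $F(r)-F(r')$. Apply it also to all functions of one phrase, with one uniform phrase from each subject. Both spaces have dimension at most $R$, so the total failure probability is at most $\rho$.

The empirical second moment of $f(r)-f(r')$ is $O(N\mathcal E/N_f)$. Its population second moment is $\frac{2R}{R-1}\operatorname{Var}f$. Hence $\operatorname{Var}f=O(N\mathcal E/N_f)$. The second application of Lemma 8 and (7) give (6). ∎

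## E Proofs of the limits on extraction

*Proof of Theorem 3.*

**First statement.** The phrases and answers of $k$'s component occur nowhere else. Permuting their relation labels by a common permutation therefore gives a valid labeling of the same sentences, with the same FT examples. The learner's output is independent of the permutation, while the correct answer is uniform on $A_k$.

**Second statement.** The indicator of a connected component is a consistent table, so linked subjects are connected.

Conversely, each of the $n$ terms averaged in $\mathcal E=\mathcal E(\varphi)$ is at most $n\mathcal E$. If $j,k$ share a phrase of relation $i$, then
$$|\varphi(j,i)-\varphi(k,i)|\le2\sqrt{n\mathcal E},\qquad|\bar\varphi(j)-\bar\varphi(k)|\le2\sqrt{n\mathcal E}.$$
If $M=1$ or the corpus is aligned, they share a phrase of every relation. If $M=2$, the other entry of each row equals $2\bar\varphi-\varphi(\cdot,i)$. In all these cases, corresponding entries of the two rows differ by at most $6\sqrt{n\mathcal E}$. Summing along a chain of fewer than $N$ steps shows that connected subjects are linked and that $\mathcal V\le36N^2n\,\mathcal E$.

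**Third statement.** By [23], NP = RP if a randomized polynomial-time algorithm distinguishes uniquely satisfiable formulas from unsatisfiable ones. By [24], satisfiability reduces in polynomial time to graph 3-coloring, preserving the number of solutions when colorings are counted up to color permutations. It therefore suffices to use the learner to color any uniquely 3-colorable graph, since a proposed coloring can be checked.

Given such a graph, create one phrase for each vertex. For each edge, create a subject with three sentences and three fresh answers. Its phrases are the two endpoints and one fresh phrase. Valid assignments of relations to phrases correspond bijectively to proper 3-colorings.

Assign the three prompts arbitrarily to the three answers of one subject, and use these pairs as FT examples. Exactly one proper coloring agrees with them, so the data determine all answers. A learner that finds these answers reveals the relation of every phrase, and hence the coloring. ∎

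*Proof of Corollary 1.* Form a graph on the $L$ styles, with one edge for each subject described in two styles. The expected number of repeated edges is $O(1)$, and given the number of distinct edges, the resulting simple graph is uniform.

For a uniform graph with $(c/2+o(1))L$ edges, the following hold with probability tending to one [25]. The largest component has $(\zeta+o(1))L$ vertices. For each fixed $t$, the components of size greater than $t$ contain at most $(\zeta+\epsilon_t+o(1))L$ vertices, where $\epsilon_t\to0$ as $t\to\infty$. Hence any $o(L)$ components together contain at most $(\zeta+o(1))L$ styles.

Since $N_r/L\to\infty$, the one-style subjects form a fraction $1-o(1)$ of all subjects, and their distribution over styles is within $o(1)$ of uniform in total variation. Both estimates therefore pass from styles to subjects. The first claim follows from Theorem 3(2) and Theorem 1. The second follows by applying Theorem 3(1) to every component without an FT subject. ∎
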